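\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\J}{{\mathcal J}_\lambda}
\newcommand{\Risk}{{\mathcal R}}
\newcommand{\Prob}{\operatorname{Prob}}

\numberwithin{equation}{section}

\title{\textbf{An elementary proof of learning rates for kernel based
estimators in additive models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Additive kernels allow support vector machines to exploit an additive
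structure of the target function. For convex Lipschitz losses, Christmann and
Zhou proved learning rates whose exponent does not depend on the number of
additive components. This paper gives a short, self-contained proof of their
general theorem. It uses no iteration, no peeling, no chaining, and no form of
Talagrand's concentration inequality. The sample error is bounded by a single
Gaussian integral, which produces a determinant of the Gram matrix. All
constants are explicit, and neither the loss of $\epsilon$ in the exponent nor
the boundedness condition on the loss in the original statement is needed.
\end{abstract}

\section{Introduction}\label{IntroductionSection}

Additive models \cite{Stone1985,HastieTibshirani} represent a function of many
variables as a sum of functions of few variables. When such a representation is
valid, one hopes to learn the sum about as fast as a single summand. Support
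vector machines (SVMs) with additive kernels are natural estimators for this
purpose, and their consistency and robustness were studied in
\cite{ChristmannHable2012}. Christmann and Zhou \cite[Thm.~4]{CZ} obtained
learning rates for these estimators with a general convex and Lipschitz
continuous loss, with quantile regression as the leading example.

Their proof applies a uniform concentration inequality from \cite{WuYingZhou}
repeatedly, on smaller and smaller balls. The iteration can be avoided by a
convexity argument of Steinwart, Hush, and Scovel \cite{SHS}, which gives the
simplest earlier route to such rates that we know. On both routes, however, most
of the work is done by quoted results: Talagrand's inequality and a chaining
bound for local Rademacher averages.

In this paper we show that one can do without these results. Exchanging each
observation with an independent copy turns the sample error into a question
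about $n$ biased coins. A coin can be replaced by a Gaussian vector, because the
Gaussian vector falls into a suitable half-plane with the right probability.
What remains is a Gaussian integral attached to an ellipsoid, and this is
bounded by a determinant. Apart from basic facts on kernels, the proof uses only
linear algebra, calculus, and the inequalities of Jensen, Markov, and
Cauchy--Schwarz.

We work in the framework of \cite{CZ}. The input space
$\X=\X_1\times\ldots\times\X_s$ is a product of complete separable metric
spaces, the output space $\Y\subset\R$ is closed, and $P$ is a Borel probability
measure on $\Z=\X\times\Y$ with marginals $P_\X$ and $P_{\X_j}$. The
observations $z_i=(x_i,y_i)\in\Z$, $i=1,\ldots,n$, are independent with law $P$.
We write $Ph=\int h\,dP$ and $P_nh=\frac1n\sum_{i=1}^n h(z_i)$. The loss
$L:\Z\times\R\to[0,\infty)$ is measurable, convex in its last argument, and
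satisfies
\begin{equation}\label{Lipschitz}
|L(x,y,t)-L(x,y,t')|\le |L|_1|t-t'|\qquad\forall (x,y)\in\Z,\ t,t'\in\R .
\end{equation}
The shifted loss and the risk of $f\in L_1(P_\X)$ are
\[
\ell_f(x,y)=L(x,y,f(x))-L(x,y,0),\qquad \Risk(f)=P\ell_f .
\]

Let $k_j$ be a Mercer kernel on $\X_j$ with reproducing kernel Hilbert space
(RKHS) $H_j$, and suppose, as in \cite[Assumption~2]{CZ}, that
$\kappa=\sum_{j=1}^s\sup_{u\in\X_j}\sqrt{k_j(u,u)}$ is finite. Functions on
$\X_j$ are also viewed as functions on $\X$. The additive kernel
$k=k_1+\ldots+k_s$ has the separable RKHS $H=H_1+\ldots+H_s$, and
\begin{equation}\label{norms}
\|f\|_\infty\le\kappa\|f\|_H,\qquad
\|f_1+\ldots+f_s\|_H^2\le\|f_1\|_{H_1}^2+\ldots+\|f_s\|_{H_s}^2 .
\end{equation}
The SVM with regularization parameter $\lambda>0$ is
\[
\hat f_\lambda=\arg\min_{f\in H}\bigl\{P_n\ell_f+\lambda\|f\|_H^2\bigr\}.
\]
It is compared with a minimizer $f^*$ of $\Risk$ over the additive model
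$\F=\F_1+\ldots+\F_s$, where $H_j\subset\F_j\subset L_1(P_{\X_j})$. We shall
bound the regularized excess risk
\[
\J(f)=\bigl\{\Risk(f)-\Risk(f^*)\bigr\}+\lambda\|f\|_H^2,\qquad f\in H,
\]
whose two terms are nonnegative because $H\subset\F$.

Section \ref{RatesSection} states the assumptions and the results. Section
\ref{ComparisonSection} checks that they contain \cite[Thm.~4]{CZ} and relates
the method to earlier work. All proofs are in Section \ref{ProofSection}.

\section{Main results on learning rates}\label{RatesSection}

The three assumptions below are those of \cite{CZ}. They concern approximation,
capacity, and noise. The main result is Theorem \ref{mainThm}.

\subsection{Approximation error in the additive model}

Let $L_{k_j}g=\int k_j(\cdot,u)g(u)\,dP_{\X_j}(u)$. This is a compact positive
operator on $L_2(P_{\X_j})$, so its powers $L_{k_j}^r$ are defined. We denote
the norm of $L_2(P_{\X_j})$ by $\|\cdot\|_2$.

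\begin{assumption}\label{assumption1}
The minimizer $f^*$ belongs to $L_\infty(P_\X)$, and there are
$0<r\le\frac12$ and $g_j^*\in L_2(P_{\X_j})$ such that
$f^*=f_1^*+\ldots+f_s^*$ with $f_j^*=L_{k_j}^r g_j^*$.
\end{assumption}

The following bound is that of \cite[Thm.~1]{CZ}. We reprove it in a few lines
by the usual spectral cut-off.

\begin{theorem}\label{approxThm}
Under Assumption \ref{assumption1}, for each $0<\lambda\le1$ there is
$f_0\in H$ with
\[
\J(f_0)\le C_r\lambda^r,\qquad
C_r=\sum_{j=1}^s\bigl(|L|_1\|g_j^*\|_2+\|g_j^*\|_2^2\bigr).
\]
\end{theorem}

\subsection{Bounds for Gram determinants in the additive model}

\begin{assumption}\label{assumption2}
There are $\zeta\in(0,2)$ and $c_\zeta>0$ with the following property. For all
$j$, all $m\in\N$, all $u_1,\ldots,u_m\in\X_j$, and all $\epsilon>0$, the unit
ball of $H_j$ is covered by at most $\exp(c_\zeta\epsilon^{-\zeta})$ balls of
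radius $\epsilon$ for the seminorm $(\frac1m\sum_{i=1}^m f(u_i)^2)^{1/2}$.
\end{assumption}

The \emph{normalized Gram matrix} of points $x_1,\ldots,x_m\in\X$ is
$G=\frac1m(k(x_i,x_l))_{i,l=1}^m$. Covering numbers enter our proof only through
the next estimate.

\begin{theorem}\label{detThm}
Under Assumption \ref{assumption2}, every normalized Gram matrix $G$ of $k$
satisfies, for all $\sigma>0$,
\[
\log\det(I+\sigma^{-2}G)\le A\sigma^{-\zeta},\qquad
A=s\,c_\zeta e^\zeta\int_0^\infty\log(1+v^{-2/\zeta})\,dv<\infty .
\]
\end{theorem}

\subsection{Learning rates for quantile regression}

We first state a special case. Let $0<\tau<1$, and let
$L(x,y,t)=\max\{(1-\tau)(t-y),\,\tau(y-t)\}$ be the pinball loss. Suppose that
the additive model is valid, that is, $f^*(x)$ is a $\tau$-quantile of
$P(\cdot|x)$ for almost all $x$. For $p\in(0,\infty]$, the measure $P$ has a
\emph{$\tau$-quantile of $p$-average type $2$} \cite{SC2,CZ} if there is a
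function $b>0$ with $1/b\in L_p(P_\X)$ such that, for almost all $x$ and all
$u\in[0,2]$, each of the intervals $(f^*(x)-u,f^*(x))$ and $(f^*(x),f^*(x)+u)$
has $P(\cdot|x)$-measure at least $b(x)u$.

\begin{theorem}\label{quantileThm}
In this setting, let $P$ have a $\tau$-quantile of $p$-average type $2$. Let
Assumption \ref{assumption1} hold with $r=\frac12$, and let Assumption
\ref{assumption2} hold for every $\zeta\in(0,2)$. Take
$\lambda=n^{-\frac{4(p+1)}{3(p+2)}}$. Then, for $\epsilon>0$ and $0<\delta<1$,
with confidence at least $1-\delta$,
\[
\Risk(\hat f_\lambda)-\Risk(f^*)\le
\widetilde C\Bigl(\log\frac2\delta\Bigr)^2 n^{\epsilon-\frac{2(p+1)}{3(p+2)}},
\]
where $\widetilde C$ depends on neither $n$ nor $\delta$.
\end{theorem}

This is the rate of \cite[Thm.~3]{CZ}. That theorem is phrased for $C^\infty$
kernels, and smoothness serves there only to give Assumption \ref{assumption2}
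for every $\zeta$. It does so, for instance, if $\X_j\subset\R^{d_j}$ is bounded
and $k_j$ is the restriction of a $C^\infty$ kernel on $\R^{d_j}$, see
\cite{Zhoucap}.

\subsection{General learning rates}

The last assumption is a variance-expectation bound. It is imposed on all of
$\F$ in \cite{CZ}, but we need it only on $H$.

\begin{assumption}\label{assumption3}
There are $\theta\in[0,1]$ and $c_\theta>0$ such that
\[
P(\ell_f-\ell_{f^*})^2\le
c_\theta(1+\|f\|_\infty)^{2-\theta}\bigl\{\Risk(f)-\Risk(f^*)\bigr\}^\theta
\qquad\forall f\in H .
\]
\end{assumption}

With $A$ as in Theorem \ref{detThm}, put
\begin{gather*}
\gamma=\frac{2}{4-2\theta+\zeta\theta},\qquad
B=\max\bigl\{1,\ |L|_1,\ 2\kappa|L|_1,\ 8c_\theta(1+\kappa)^2\bigr\},\\
C=272\,B\,(A+2).
\end{gather*}

\begin{theorem}\label{mainThm}
Let Assumptions \ref{assumption1} to \ref{assumption3} hold, and let $n\in\N$.
\begin{enumerate}
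\item[(1)] For $\lambda>0$, $f_0\in H$, and $t\ge1$, with confidence at least
$1-e^{-t}$,
\begin{equation}\label{oracle}
\J(\hat f_\lambda)\le
\max\Bigl\{2\J(f_0),\ \lambda,\ \frac{C^2t^2}{\lambda n^{2\gamma}}\Bigr\}.
\end{equation}
\item[(2)] For $\lambda=n^{-\beta}$ with $\beta>0$, and for $0<\delta<1$, with
confidence at least $1-\delta$,
\begin{equation}\label{rate}
\Risk(\hat f_\lambda)-\Risk(f^*)\le
\widetilde C\Bigl(\log\frac2\delta\Bigr)^2 n^{-\min\{r\beta,\ 2\gamma-\beta\}},
\end{equation}
where $\widetilde C=4\max\{2C_r,C^2\}$.
\end{enumerate}
\end{theorem}

\section{Comparison of learning rates and of proofs}\label{ComparisonSection}

We first verify that nothing in \cite[Thm.~4]{CZ} is lost. That theorem assumes
in addition that $L(x,y,0)$ is bounded almost surely. It bounds the left side of
\eqref{rate}, with confidence at least $1-\delta$, by a constant times
\[
\Bigl(\log\frac2\delta+\log\Bigl(\log\frac1\epsilon+2\Bigr)\Bigr)^2
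n^{\epsilon-\min\{\alpha_1,\ldots,\alpha_5\}},
\]
where $\epsilon>0$ is an arbitrarily small parameter and
\begin{gather*}
\alpha_1=r\beta,\qquad
\alpha_2=\frac12+\beta\Bigl(\frac{\theta(1+r)}4-\frac{1-r}2\Bigr),\qquad
\alpha_3=2\gamma-\beta,\\
\alpha_4=\gamma-\frac{(1-r)\beta}2,\qquad
\alpha_5=\alpha_4-\frac{\beta(1+r)(1-\theta/2)-1}4 .
\end{gather*}
The exponent in \eqref{rate} is $\min\{\alpha_1,\alpha_3\}$, which is at least
$\min\{\alpha_1,\ldots,\alpha_5\}$. Hence Theorem \ref{mainThm} implies
\cite[Thm.~4]{CZ} for all values of $r,\beta,\theta,\zeta$.

\begin{remark}
The two minima are in fact equal. Since $2\gamma\le\frac2{2-\theta}$, we have
\[
\alpha_2=\frac{2+\theta}4\,\alpha_1+
\frac{2-\theta}4\Bigl(\frac2{2-\theta}-\beta\Bigr)\ge\min\{\alpha_1,\alpha_3\},
\]
while $\alpha_4=(\alpha_1+\alpha_3)/2$ and $\alpha_5=(\alpha_2+\alpha_3)/2$.
\end{remark}

The closest earlier work is \cite{SHS}. For compact $\X$ and $\Y$, for
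$\theta>0$, and with the Bayes risk as the reference, \cite[Thm.~2.1]{SHS}
specializes to a bound of the form \eqref{oracle}, see also
\cite[Example~2.4]{SHS}. We therefore do not claim this form of the bound, or
the removal of $\epsilon$, as new. The convexity argument in Step~1 of our proof
of Theorem \ref{mainThm} is taken from \cite{SHS}, as is the observation that a
level set of $\J$ controls both the norm and the variance. Related localizations
are used in \cite{CLL} and, recently, in \cite{LeiShiYuan}.

The simplification lies in the probabilistic part. In \cite{SHS}, Talagrand's
inequality reduces the sample error to its mean \cite[Thm.~3.2]{SHS}. The mean
is then symmetrized and bounded by quoted estimates for local Rademacher
averages \cite[Lemma~4.3]{SHS}. Such estimates need Dudley's entropy integral
and a further argument for the random radius of the class. Here all of this is
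replaced by Lemma \ref{coinLemma}, Proposition \ref{sampleProp}, and the volume
comparison in Theorem \ref{detThm}, each of which is proved in full.

Several ideas in these steps have been used before. Symmetrization with a
quadratic offset was developed for the least squares loss in \cite{LRS}, where
it is combined with chaining. An exchange argument for exponential moments is
applied to classes of logarithmic entropy in \cite[Lemma~21]{LiHanJun}. The two
sides of Lemma \ref{coinLemma} are Shtarkov's sum and integral \cite{Shtarkov}.
Shtarkov integrals are used for excess risk bounds in \cite{GrunwaldMehta},
where they are estimated through Talagrand's inequality. The Gaussian one is
studied in \cite{Mourtada}, which proves a comparison theorem between Gaussian
models and treats ellipsoids. Replacing one coordinate at a time is the device
behind the contraction inequalities of \cite{LedouxTalagrand,Maurer}, and Gram
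determinants are familiar from regret bounds for Gaussian process prediction
\cite{KakadeSeegerFoster}. What we have not seen elsewhere is the direct passage
from the sample error, through coins and half-planes, to the determinant.

\section{Proofs}\label{ProofSection}

We treat the approximation error, the determinant, and the sample error in turn,
and then combine them. Throughout, $|\cdot|$ is the Euclidean norm.

\subsection{Estimating the approximation error}

\begin{proof}[Proof of Theorem \ref{approxThm}]
Fix $j$. Let $(\lambda_i,\psi_i)$ be the normalized eigenpairs of $L_{k_j}$ and
write $g_j^*=\sum_i d_i\psi_i$. The functions $\sqrt{\lambda_i}\,\psi_i$ with
$\lambda_i>0$ are orthonormal in $H_j$. Since $0<r\le\frac12$, the finite sum
$f_j=\sum_{\lambda_i>\lambda}\lambda_i^r d_i\psi_i\in H_j$ satisfies
\begin{align*}
\|f_j-f_j^*\|_2^2&=\sum_{\lambda_i\le\lambda}\lambda_i^{2r}d_i^2
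\le\lambda^{2r}\|g_j^*\|_2^2,\\
\lambda\|f_j\|_{H_j}^2&=\lambda\sum_{\lambda_i>\lambda}\lambda_i^{2r-1}d_i^2
\le\lambda^{2r}\|g_j^*\|_2^2 .
\end{align*}
For $f_0=f_1+\ldots+f_s$, \eqref{Lipschitz} and \eqref{norms} give
\[
\J(f_0)\le\sum_{j=1}^s\bigl(|L|_1\|f_j-f_j^*\|_2+\lambda\|f_j\|_{H_j}^2\bigr)
\le C_r\lambda^r .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{detThm}}

Let $G$ be the normalized Gram matrix of $x_1,\ldots,x_m$. By the reproducing
property, the map $S:H\to\R^m$, $Sf=m^{-1/2}(f(x_i))_{i=1}^m$, satisfies
$SS^*=G$. Hence it sends the unit ball onto an ellipsoid:
\begin{equation}\label{ellipsoid}
\{Sf:\|f\|_H\le1\}=\{G^{1/2}\omega:\omega\in\R^m,\ |\omega|\le1\}.
\end{equation}
The same holds for $H_j$ and the normalized Gram matrix $G_j$ of $k_j$.

\begin{proof}[Proof of Theorem \ref{detThm}]
Let $\mu_1\ge\ldots\ge\mu_m$ be the eigenvalues of $G_j$. If $\mu_i>0$, the
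ellipsoid of $G_j$ contains an $i$-dimensional ball of radius $\sqrt{\mu_i}$. A
ball of radius $\sqrt{\mu_i}/e$ covers at most the fraction $e^{-i}$ of its
$i$-dimensional volume. So Assumption \ref{assumption2} gives
$i\le c_\zeta(e/\sqrt{\mu_i})^\zeta$. With $N=c_\zeta e^\zeta\sigma^{-\zeta}$,
this reads $\mu_i/\sigma^2\le(N/i)^{2/\zeta}$, and therefore
\[
\log\det(I+\sigma^{-2}G_j)\le\int_0^\infty\log\bigl(1+(N/v)^{2/\zeta}\bigr)\,dv
=\frac As\,\sigma^{-\zeta}.
\]
The integral converges because $\zeta<2$. We may add these bounds over $j$,
since $G=G_1+\ldots+G_s$ and positive semidefinite matrices $U,V$ satisfy
\begin{align*}
\det(I+U+V)&=\det(I+U)\det\bigl(I+V^{1/2}(I+U)^{-1}V^{1/2}\bigr)\\
&\le\det(I+U)\det(I+V).\qedhere
\end{align*}
\end{proof}

\subsection{Sample error estimates}

Let $\varphi_d$ be the standard Gaussian density on $\R^d$, and let $\Phi$ be
the standard Gaussian distribution function. The following lemma replaces coins
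by Gaussian vectors.

\begin{lemma}\label{coinLemma}
Let $\B$ be a nonempty countable set. For $i=1,\ldots,n$, let
$q_i:\B\to[\frac14,\frac34]$ and $u_i:\B\to\R^2$ satisfy
$4|q_i(f)-q_i(f')|\le|u_i(f)-u_i(f')|$ for all $f,f'\in\B$. Then
\begin{equation}\label{coins}
\sum_{T\subset\{1,\ldots,n\}}\sup_{f\in\B}\
\prod_{i\notin T}q_i(f)\prod_{i\in T}\bigl(1-q_i(f)\bigr)
\le\int_{\R^{2n}}\sup_{f\in\B}\ \prod_{i=1}^n\varphi_2\bigl(\xi_i-u_i(f)\bigr)\,d\xi .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $f,f'\in\B$. Write $u_i(f')=u_i(f)+d\nu$ with $d\ge0$ and $|\nu|=1$,
and write $q_i(f)=\Phi(v)$ and $q_i(f')=\Phi(v')$. Between the two quartiles we
have $\Phi'>\frac14$, so $v-v'\le4|q_i(f)-q_i(f')|\le d$. The half-plane
\[
\{\xi\in\R^2:\langle\xi-u_i(f),\nu\rangle\le v\}
\]
has mass $q_i(f)$ under $\varphi_2(\cdot-u_i(f))$. Its complement has mass
$1-\Phi(v-d)\ge1-q_i(f')$ under $\varphi_2(\cdot-u_i(f'))$. Integrating
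separately over these two sets, we get for any bounded $W:\B\to[0,\infty)$
\[
W(f)q_i(f)+W(f')\bigl(1-q_i(f')\bigr)
\le\int_{\R^2}\sup_{\B}\,W\varphi_2(\xi-u_i)\,d\xi .
\]
As $f$ and $f'$ are arbitrary,
\[
\sup_\B Wq_i+\sup_\B W(1-q_i)\le\int_{\R^2}\sup_\B\,W\varphi_2(\xi-u_i)\,d\xi .
\]
Apply this to the left side of \eqref{coins} for $i=1,\ldots,n$ in turn, with
$W$ the product of the other $n-1$ factors. The $i$-th application replaces the
sum over the two cases $i\notin T$ and $i\in T$ by the integral over $\xi_i$.
\end{proof}

We deduce a Bernstein-type inequality which is uniform over a subset of a ball
of $H$. It needs no capacity assumption.

\begin{prop}\label{sampleProp}
Let $R,\sigma>0$, and let $\B$ be a nonempty subset of $\{f\in H:\|f\|_H\le R\}$.
Let $h_f:\Z\to[-1,1]$, $f\in\B$, be measurable functions with
\begin{equation}\label{hconditions}
Ph_f^2\le\sigma^2,\qquad |h_f(x,y)-h_{f'}(x,y)|\le\frac{|f(x)-f'(x)|}R
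\end{equation}
for all $f,f'\in\B$ and $(x,y)\in\Z$. Put
${\mathcal S}=\sup_{f\in\B}(P-P_n)h_f$. Then, for $0<\eta\le34\sigma^2$,
\[
\Prob({\mathcal S}\ge\eta)\le
\exp\Bigl(-\frac{n\eta^2}{272\,\sigma^2}\Bigr)\,
\E\sqrt{\det(I+\sigma^{-2}G)},
\]
where $G$ is the normalized Gram matrix of $2n$ independent points with law
$P_\X$.
\end{prop}

\begin{proof}
By \eqref{norms} and \eqref{hconditions}, passing to a countable dense subset of
$\B$ does not change ${\mathcal S}$. So we may take $\B$ countable, and all
suprema below are measurable. Put $a=\eta/(68\sigma^2)\le\frac12$.

\emph{Step 1: from the sample to coins.} On the square $[-\frac12,\frac12]^2$
define
\[
q(v,w)=\frac{1+v}{2+v+w}\in\Bigl[\frac14,\frac34\Bigr].
\]
Then $q(w,v)=1-q(v,w)$ and $|\nabla q|\le1/(2+v+w)\le1$. From
$v-v^2\le\log(1+v)\le v$ for $|v|\le\frac12$ we obtain
\begin{equation}\label{logq}
\log\bigl(2q(v,w)\bigr)=\log(1+v)-\log\Bigl(1+\frac{v+w}2\Bigr)
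\ge\frac{v-w}2-v^2 .
\end{equation}
Let $z_i'=(x_i',y_i')$, $i=1,\ldots,n$, be an independent copy of the sample,
let $\E'$ denote expectation over it, and set
$q_i(f)=q(ah_f(z_i'),ah_f(z_i))$. By \eqref{logq},
\[
\frac{an}2(P-P_n)h_f-na^2\sigma^2\le\E'\log\prod_{i=1}^n2q_i(f)
\qquad\forall f\in\B .
\]
Taking the supremum over $f$ and using Jensen's inequality gives
\begin{equation}\label{symmetrized}
\E\exp\Bigl(\frac{an}2{\mathcal S}-na^2\sigma^2\Bigr)
\le2^n\,\E\sup_{f\in\B}\prod_{i=1}^nq_i(f).
\end{equation}
Exchanging $z_i$ and $z_i'$ for all $i$ in a set $T$ preserves the joint law of
the $2n$ points and turns $q_i$ into $1-q_i$ for these $i$. Hence the right side
of \eqref{symmetrized} equals the expectation of the left side of \eqref{coins}.

\emph{Step 2: from coins to the determinant.} Fix the $2n$ points. Since
$|\nabla q|\le1$, Lemma \ref{coinLemma} applies with
$u_i(f)=\frac{4a}R(f(x_i'),f(x_i))$. By \eqref{ellipsoid}, the vector
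$u(f)=(u_1(f),\ldots,u_n(f))\in\R^{2n}$ equals $cG^{1/2}\omega$ with
$c=4a\sqrt{2n}$ and some $|\omega|\le1$. Use orthonormal coordinates in which
$G$ is diagonal, with entries $\mu_l$. The Cauchy--Schwarz inequality gives
\[
\xi_l^2\le\Bigl(1+\frac{\mu_l}{\sigma^2}\Bigr)
\Bigl((\xi_l-c\sqrt{\mu_l}\,\omega_l)^2+c^2\sigma^2\omega_l^2\Bigr),
\]
so that $|\xi-u(f)|^2\ge\sum_l\xi_l^2/(1+\mu_l/\sigma^2)-c^2\sigma^2$. This lower
bound does not depend on $f$. Therefore the right side of \eqref{coins} is
\[
\int_{\R^{2n}}\sup_{f\in\B}\varphi_{2n}\bigl(\xi-u(f)\bigr)\,d\xi
\le e^{c^2\sigma^2/2}\prod_{l=1}^{2n}\sqrt{1+\mu_l/\sigma^2}.
\]
As $c^2/2=16na^2$, we have shown that
\[
\E e^{an{\mathcal S}/2}\le e^{17na^2\sigma^2}\,\E\sqrt{\det(I+\sigma^{-2}G)} .
\]
Markov's inequality finishes the proof, because
$a\eta/2-17a^2\sigma^2=\eta^2/(272\sigma^2)$.
\end{proof}

\subsection{Proofs of the learning rates in Section \ref{RatesSection}}

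\begin{proof}[Proof of Theorem \ref{mainThm}]
Define $R>0$ by letting $\lambda R^2$ be the right side of \eqref{oracle}, and
put $\eta=\lambda R/(2B)$. Then
\begin{equation}\label{choice}
\J(f_0)\le\tfrac12\lambda R^2,\qquad R\ge1,\qquad
\eta\ge136(A+2)\,t\,n^{-\gamma}.
\end{equation}
We shall apply Proposition \ref{sampleProp} once, with
\[
\B=\{f\in H:\J(f)\le\lambda R^2\},\qquad
h_f=\frac{\ell_f-\ell_{f_0}}{BR},\qquad\sigma^2=\eta^\theta .
\]

\emph{Step 1: if \eqref{oracle} fails, then ${\mathcal S}\ge\eta$.} Suppose that
$\J(\hat f_\lambda)>\lambda R^2$. By continuity, some $f$ on the segment from
$f_0$ to $\hat f_\lambda$ has $\J(f)=\lambda R^2$. The regularized empirical
risk is convex and is minimal at $\hat f_\lambda$, so
$P_n\ell_f+\lambda\|f\|_H^2\le P_n\ell_{f_0}+\lambda\|f_0\|_H^2$. It follows that
\[
BR\,(P-P_n)h_f\ge\J(f)-\J(f_0)\ge\tfrac12\lambda R^2=BR\,\eta .
\]

\emph{Step 2: the hypotheses of Proposition \ref{sampleProp}.} Every $f\in\B$,
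including $f_0$, satisfies $\|f\|_H\le R$ and
$\Risk(f)-\Risk(f^*)\le\lambda R^2=2BR\eta$. Thus \eqref{Lipschitz} gives
$|h_f|\le2\kappa|L|_1/B\le1$ and the second condition in \eqref{hconditions}.
Assumption \ref{assumption3} and $R\ge1$ give
\[
P(\ell_f-\ell_{f^*})^2\le c_\theta\bigl((1+\kappa)R\bigr)^{2-\theta}(2BR\eta)^\theta
\le\tfrac14B^2R^2\eta^\theta\qquad\forall f\in\B .
\]
The triangle inequality in $L_2(P)$ now yields $Ph_f^2\le\sigma^2$.

\emph{Step 3: the probability.} If $\eta>2$, the event ${\mathcal S}\ge\eta$ is
empty. Otherwise $\eta\le2\sigma^2$, and Proposition \ref{sampleProp} together
with Theorem \ref{detThm} gives
\[
\Prob({\mathcal S}\ge\eta)\le
\exp\Bigl(\frac A2\,\eta^{-\theta\zeta/2}-\frac{n\eta^{2-\theta}}{272}\Bigr).
\]
Note that $1\le2-\theta\le2-\theta+\theta\zeta/2=1/\gamma$. Raising the last
inequality in \eqref{choice} to the powers $2-\theta$ and $1/\gamma$, we find
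\[
\frac{n\eta^{2-\theta}}{272}\ge
\Bigl(\frac A2+1\Bigr)\max\bigl\{t,\ \eta^{-\theta\zeta/2}\bigr\}.
\]
Hence $\Prob({\mathcal S}\ge\eta)\le e^{-t}$, which proves (1).

For (2), take $f_0$ from Theorem \ref{approxThm} and $t=2\log\frac2\delta$. Then
$t\ge1$ and $e^{-t}\le\delta$. Since $\lambda\le\lambda^r=n^{-r\beta}$ and
$C\ge1$, the bound \eqref{oracle} implies \eqref{rate}.
\end{proof}

It remains to specialize to the pinball loss. The variance bound needed for this
goes back to \cite{SC2}. We include its short proof.

\begin{proof}[Proof of Theorem \ref{quantileThm}]
Put $\theta=p/(p+1)$, with $\theta=1$ if $p=\infty$. For $f\in H$ let
$\Delta=|f-f^*|$ and $M=2+\|\Delta\|_{L_\infty(P_\X)}$, and let
${\mathcal E}(x)=\int(\ell_f-\ell_{f^*})(x,y)\,dP(y|x)$. The conditional risk of
a prediction $t$ is Lipschitz in $t$, with derivative $P(y\le t|x)-\tau$ for
almost all $t$. At distance $u\le M$ from $f^*(x)$, on either side, it therefore
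grows with $u$ at a rate of at least $b(x)\min\{u,2\}\ge2b(x)u/M$. Integration
gives ${\mathcal E}\ge b\Delta^2/M$. Together with $\Delta\le M$, this yields
$\Delta^2\le M^{2-\theta}({\mathcal E}/b)^\theta$. By H\"older's inequality,
\[
P(\ell_f-\ell_{f^*})^2\le\int\Delta^2\,dP_\X\le
M^{2-\theta}\,\|1/b\|_{L_p(P_\X)}^\theta\bigl\{\Risk(f)-\Risk(f^*)\bigr\}^\theta .
\]
Since $f^*\in L_\infty(P_\X)$, Assumption \ref{assumption3} holds. Now apply
\eqref{rate} with $r=\frac12$ and $\beta=\frac{4(p+1)}{3(p+2)}$. As $\zeta\to0$
we have $2\gamma\to\frac2{2-\theta}=\frac32\beta$, so
$\min\{r\beta,2\gamma-\beta\}\ge\frac\beta2-\epsilon$ for small enough $\zeta$.
\end{proof}

\end{document}
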